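# Memory and Halting: Finiteness of Statistical Complexity Is Undecidable for Three Hidden States

Claude

*Autonomous unpublished manuscript*

**Abstract.** Computational mechanics measures a process's structure by its statistical complexity $C_\mu$, the entropy of its causal states. We determine how far this quantity can be calculated from an irreducible, edge-emitting hidden Markov model with rational entries. Deciding whether $C_\mu$ is finite is equivalent to the halting problem, already for three hidden states and strictly positive transition probabilities. For two states it is decidable. Finite values can be computed to any accuracy, but no computable function of the model bounds them. For $d\ge3$ states, no algorithm distinguishes finite $C_\mu$ from causal states of information dimension at least $D$ when $0<D<d-2$. For every $D>d-2$, an algorithm does.

**Keywords:** causal states, statistical complexity, hidden Markov models, undecidability, information dimension.

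## I. Introduction

Shalizi and Crutchfield [1] proved that the causal states are the smallest description of a process's past that loses nothing about its future, and that they are essentially the only such description. Their entropy $C_\mu$ [2, 3] is therefore a property of the process itself.

Part of the case made for this measure is practical. Ref. [1] counts uncomputability against Kolmogorov–Chaitin complexity and its descendants. It requires a theory of pattern to be *calculable*, and concludes that $\epsilon$-machines qualify. This conclusion is not among that paper's theorems, and we ask how much of it can be made into one.

We take a favorable setting. There is no sampling error, and we are handed a finite hidden Markov model with exact rational probabilities. Even so, no algorithm can tell whether the process needs finite or infinite memory. We construct three-state models whose statistical complexity is finite exactly when a given Turing machine halts. When it halts, $C_\mu$ is at least exponential in the running time, although the excess entropy is at most $\log_2 3$ bits. When it does not, the causal states have dimension as close to one as we please. We then give algorithms showing that the number of states, the degree of unsolvability, and the dimension threshold are all best possible.

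Section II reviews earlier work and Sec. III fixes notation. Section IV builds the models, and Sec. V proves the lower bounds. Section VI supplies the matching algorithms. We close with limitations and open questions. An appendix treats binary alphabets.

## II. Calculating Patterns

### A. Beliefs and Resets

Blackwell [4] studied the distribution of an observer's belief about the state of a hidden Markov chain. Causal states are these beliefs, identified when they predict the same future. Zambella and Grassberger [5] estimated the resulting entropy for a family of examples. Some of these have *resetting strings*, after which the earlier past is irrelevant; see also Ref. [6]. Resets are the source of finite memory in our construction.

Löhr [7] proved that $C_\mu$ is lower semicontinuous. He, and Travers and Crutchfield [8], also studied how an observer synchronizes to a model with deterministic updates. Our Merging Lemma is in the spirit of those results.

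### B. Dimensions

When $C_\mu$ is infinite, one can ask how fast it diverges with resolution. Marzen and Crutchfield [9] related the cost of nearly optimal prediction to dimensions of the set of beliefs. Jurgens and Crutchfield [10, 11] developed the *statistical complexity dimension*, proposed methods for calculating it, and conjectured a general formula. Grassberger [6] disputes some of their numerical results. These works do not establish a limit on what an arbitrary algorithm can achieve.

### C. Products of Matrices

Bell and Smertnig [12] showed that one can decide whether a rational weighted automaton has a deterministic equivalent. In our terms, one can decide whether finite histories lead to finitely many different predictions. Finite entropy is a weaker property, since infinitely many states can have finite entropy.

On the negative side, Paterson [13] used Post's correspondence problem to show that one cannot decide whether given $3\times3$ integer matrices have a zero product. Related results concern synchronization of weighted automata [14], thresholds for a fixed probabilistic automaton [15], and intersection properties of fractals [16]. We take from this literature the encoding of words as numerals, and the idea of holding most of an instance fixed. These are the closest precedents known to us. None concerns the entropy or dimension of causal states.

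### D. Synopsis

Two things are needed beyond that encoding. First, a belief about three states has only two coordinates, too few to carry Paterson's matrices as the linear parts of affine maps. We use the division in Bayes' rule to compare the two encoded words. Second, excluding resets gives no quantitative lower bound on memory. We show that failed comparisons destroy none of the stored information and shrink it only at a controlled rate.

## III. Generators and Their Memory

### A. Morphs

**Definition 1 (Generator).** A *$d$-state generator* on a finite alphabet $\mathcal A$ is a family of nonnegative rational $d\times d$ matrices $T^{(s)}$, $s\in\mathcal A$, whose sum is stochastic and irreducible. It is *positive* if every entry of every $T^{(s)}$ is positive.

From hidden state $i$ the generator emits $s$ and moves to $j$ with probability $T^{(s)}_{ij}$. In its stationary regime it emits an ergodic process $\ldots S_{-1}S_0S_1\ldots$, with past $\overleftarrow S$ and future $\overrightarrow S=S_0S_1\ldots$. We write $\overrightarrow S^{\,t}=S_0\ldots S_{t-1}$.

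Let $P_i$ be the law of the future from hidden state $i$, and let $\mathcal V$ be the linear span of the $P_i$. The stationary law $P$ of the future is a mixture of all the $P_i$ with positive weights.

For a signed measure $\nu$ on futures and a word $w$, let $\nu(w)$ be the mass of the futures beginning with $w$, and define $\nu_w(A)=\nu(wA)$. The map $\nu\mapsto\nu_w$ is linear and preserves $\mathcal V$. For a probability measure $\sigma$ with $\sigma(w)>0$, put
$$\sigma\cdot w=\sigma_w/\sigma(w).$$

Let $\beta_t$ be the conditional law of the hidden state at time $t$, given the symbols before $S_t$. As in Ref. [1], we identify the causal state with its *morph*, the conditional law of the future:
$$\mathcal S_t=\sum_i\beta_t(i)P_i .$$
This sequence is stationary and ergodic, and $\mathcal S_{t+1}=\mathcal S_t\cdot S_t$ almost surely.

### B. Two Measures of Memory

Logarithms are to base two. The entropy of a general random variable is the supremum of the entropies of its finite-valued functions. It is infinite unless the variable's law is purely atomic.

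**Definition 2 (Complexity and Dimension).** The *statistical complexity* is $C_\mu=H[\mathcal S_0]$. Fix linear coordinates on $\mathcal V$, and let $[\mathcal S_0]_r$ be the cell containing $\mathcal S_0$ in a grid of half-open cubes of side $r$. The *lower* and *upper dimensions* $\underline d_\mu$ and $\overline d_\mu$ are the lower and upper limits of
$$\frac{H\big[[\mathcal S_0]_r\big]}{\log(1/r)}\qquad(r\to0).$$

An injective affine change of coordinates alters the numerator by a bounded amount, and so preserves both dimensions. If $C_\mu<\infty$, both vanish.

### C. Waiting for a Word

For a word $w$ with $P(w)>0$, let $Y_w$ be the part of the past that follows the latest occurrence of $w$. If $w$ is empty, so is $Y_w$.

**Lemma 1 (Waiting Lemma).** The probability that $|Y_w|>L$ decays exponentially in $L$, with constants computable from the generator and $w$. Moreover,
$$H[Y_w]\le(1+\mathbb E|Y_w|)\log(|\mathcal A|+1)<\infty. \tag{1}$$

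*Proof.* By irreducibility, from any hidden state the word $w$ appears within the next $d+|w|$ symbols with probability at least some computable $p>0$. Cutting the last $L$ symbols into blocks of this length gives the tail bound. Appending an end marker gives a prefix code for finite words over $|\mathcal A|+1$ letters. Entropy is at most mean code length in bits, which gives Eq. (1). QED.

## IV. A Generator That Tries Every Match

### A. Matches

We use the standard reduction of halting to the modified correspondence problem [17, Sec. 8.5]. Inputs are written in unary, and each letter of that reduction is replaced by a distinct block of one fixed length, at least two, over $\{1,2\}$.

**Proposition 1 (Halting as Matching [17]).** For every deterministic Turing machine $\mathcal M$ there are words $u_0,\ldots,u_k$, $v_1,\ldots,v_k$, and $v',v_*,v''$ over $\{1,2\}$, each of length at least two, with the following property. For $N\ge1$ put $v_0=v'v_*^Nv''$. Then $u_0\ne v_0$, and $\mathcal M$ halts on $N$ if and only if
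$$u_0u_{i_1}\cdots u_{i_\ell}=v_0v_{i_1}\cdots v_{i_\ell}$$
for some $i_1,\ldots,i_\ell\in\{1,\ldots,k\}$.

We call such a sequence a *match*, and write $\ell_N\ge1$ for the length of a shortest one. A match spells out the computation, using at least one pair per step, so $\ell_N$ is at least the running time. Only $v_0$ depends on $N$.

### B. Coordinates for Beliefs

Fix $d\ge3$ and put $n=d-2$. We write points of $\mathbb R^{n+1}$ as $z=(\xi,y)$ with $\xi\in\mathbb R^n$, and abbreviate $\xi_1$ to $x$. For three states, $z$ is just $(x,y)$. Distances are in the maximum norm.

Let $Q=[-1,1]^{n+1}$. Choose a simplex $\Delta$, with rational vertices $z_1,\ldots,z_d$, that contains $Q$ in its interior. Let $b_1,\ldots,b_d$ be its barycentric coordinates. Choose an integer $B\ge8$ with $\Delta\subset[-B/4,B/4]^{n+1}$.

**Lemma 2 (Realization Lemma).** For each symbol $s$, let $p_s:\Delta\to(0,1]$ and $f_s:\Delta\to Q$ be given. Suppose that $p_s$ and $p_sf_s$ are affine with rational coefficients, and that $\sum_sp_s=1$. Then
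$$T^{(s)}_{ij}=p_s(z_i)\,b_j(f_s(z_i))$$
defines a positive generator. The point $Z_t=\sum_i\beta_t(i)z_i$ almost surely satisfies
$$\Pr(S_t=s\mid\ldots S_{t-2}S_{t-1})=p_s(Z_t),\qquad Z_{t+1}=f_{S_t}(Z_t)\in Q. \tag{2}$$

*Proof.* The entries are positive because $Q$ is interior to $\Delta$. Summing over $j$ and $s$ gives one. The function $p_s\,(b_j\circ f_s)$ is affine, so for a probability vector $\beta$ and $z=\sum_i\beta(i)z_i$,
$$(\beta T^{(s)})_j=p_s(z)\,b_j(f_s(z)).$$
Equation (2) is now Bayes' rule. QED.

### C. The Symbols

For a word $u$ over $\{1,2\}$, let $\langle u\rangle$ be its value as a numeral in base $B$. No digit is zero, so distinct words have distinct values. Define
$$\phi_u(x)=\frac{x+\langle u\rangle}{B^{|u|}},\qquad\text{so that}\qquad\phi_u\circ\phi_v=\phi_{uv}.$$
For nonempty $u$ we have $1/B\le\langle u\rangle B^{-|u|}\le2/(B-1)$. Hence
$$\tfrac12\le B\phi_u(x)\le3\qquad\text{if }|u|\ge2\text{ and }|x|\le B/4. \tag{3}$$
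Put $\alpha(x)=B\phi_{u_0}(x)$ and $\gamma(y)=B\phi_{v_0}(y)$.

The construction has two parameters, to be fixed in Sec. V: an integer $m\ge2$ and a small rational $\rho>0$. Set $\delta=(k+4)\rho<1$. There are four kinds of symbol, with $f_s(\xi,y)=(\xi',y')$ as follows.

| Symbol $s$ | $p_s$ | $\xi'$ | $y'$ |
|---|---|---|---|
| pair $i\in\{1,\ldots,k\}$ | $\rho$ | $\big(\phi_{u_i}(x),B^{-\lvert u_i\rvert}\xi_2,\ldots,B^{-\lvert u_i\rvert}\xi_n\big)$ | $\phi_{v_i}(y)$ |
| test $\mathsf t$ | $\rho\,\alpha(x)$ | $\dfrac{(\gamma(y)-\alpha(x),\xi_2,\ldots,\xi_n)}{B\alpha(x)}$ | $\xi'_1$ |
| cycle $\mathsf c$ | $\rho\,(4-\alpha(x))$ | $\dfrac{(\xi_2,\ldots,\xi_n,\xi_1)}{B(4-\alpha(x))}$ | $\xi'_1$ |
| digit $\mathbf a\in\{0,\ldots,m-1\}^n$ | $(1-\delta)/m^n$ | $\dfrac{\xi+3\mathbf a}{Bm}$ | $\xi'_1$ |

The probabilities sum to one, and each $p_sf_s$ is affine. By Eq. (3) and $B\ge8$, each $p_s$ is positive on $\Delta$ and each $f_s$ maps $\Delta$ into $Q$. Lemma 2 therefore gives a positive $d$-state generator $G_N$.

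Digits write random information into the belief. Pairs assemble a candidate match. The test erases a coordinate if the candidate is correct, and the cycle brings the next coordinate forward.

Only the matrix of $\mathsf t$ depends on $N$. If $x_*$ is the fixed point of $\phi_{v_*}$ and $q=B^{|v_*|}$, the $N$th iterate of $\phi_{v_*}$ is $x\mapsto x_*+q^{-N}(x-x_*)$. So $\gamma$ is affine in $q^{-N}$, and
$$T^{(\mathsf t)}=T'+q^{-N}T'' \tag{4}$$
for fixed matrices $T'$ and $T''$.

**Lemma 3 (Beliefs Are Causal States).** The affine map $z\mapsto\sum_ib_i(z)P_i$ is injective.

*Proof.* Let $\mathcal O$ be the span of the functions $z\mapsto\sum_ib_i(z)P_i(w)$, over all words $w$. It contains the constants. Prefixing $s$ to $w$ shows that it is closed under the operation $\psi\mapsto p_s\,(\psi\circ f_s)$.

Thus $\mathcal O$ contains $p_{\mathsf t}$, and hence $x$. Applying the operation for $\mathsf t$ to $x$ gives $\rho(\gamma(y)-\alpha(x))/B$, so $\mathcal O$ contains $y$. For $j<n$, applying the operation for $\mathsf c$ to $\xi_j$ gives $\rho\,\xi_{j+1}/B$. Word probabilities therefore determine every coordinate. QED.

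We may thus compute both $C_\mu$ and the dimensions from $Z_0$.

### D. Trials

Every symbol other than a pair leaves the belief on the hyperplane $\Pi=\{y=x\}$.

**Definition 3 (Trial).** A *trial* in a word is a block $i_\ell\ldots i_1\mathsf t$ of $\ell\ge0$ pairs and a test, immediately preceded in that word by a symbol that is not a pair. It *succeeds* if $i_1,\ldots,i_\ell$ is a match, and *fails* otherwise.

For a given trial, put $U=u_0u_{i_1}\cdots u_{i_\ell}$ and $V=v_0v_{i_1}\cdots v_{i_\ell}$. The trial starts on $\Pi\cap Q$. Composing the maps in the table, we find that it sends $\xi$ to $\xi'$ with
$$\xi'_1=\frac1B\left(\frac{\phi_V(x)}{\phi_U(x)}-1\right),\qquad\xi'_j=\frac{B^{|u_0|-2}\,\xi_j}{x+\langle U\rangle}\quad(j\ge2). \tag{5}$$

**Lemma 4 (Success Erases).** If $i_1,\ldots,i_\ell$ is a match, then the word
$$w_*=(\mathsf c\,i_\ell\ldots i_1\mathsf t)^n$$
sends every point of $Q$ to the origin.

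*Proof.* Since $U=V$, Eq. (5) sets the first coordinate of $\xi$ to zero and preserves any other zero coordinates. The symbol $\mathsf c$ moves zeros cyclically. By induction, after $j\le n$ rounds the first coordinate and the last $j-1$ coordinates of $\xi$ vanish. After $n$ rounds $\xi=0$, and $y=\xi_1=0$. QED.

**Lemma 5 (Failure Preserves).** For a failed trial and any $\xi,\hat\xi\in[-1,1]^n$,
$$|\xi'-\hat\xi'|\ge B^{-3|U|}\,|\xi-\hat\xi|.$$

*Proof.* We first show that
$$|\langle U\rangle-\langle V\rangle|\,B^{-|V|}\ge B^{-|U|}. \tag{6}$$
If $|V|\le|U|$, this holds because the two values are distinct integers. Otherwise $\langle V\rangle\ge B^{|V|-1}$ and $\langle U\rangle\le B^{|V|-1}/2$. The left side is then at least $1/(2B)$, which exceeds $B^{-|U|}$.

Differentiating Eq. (5) gives
$$\frac{d\xi'_1}{dx}=\frac{\langle U\rangle-\langle V\rangle}{B^{1+|U|+|V|}\,\phi_U(x)^2}.$$
By Eqs. (3) and (6), this has magnitude at least $B^{-2|U|-1}$ on $[-1,1]$. Writing $\theta=|\xi'-\hat\xi'|$, we get $|x-\hat x|\le B^{2|U|+1}\theta$.

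For $j\ge2$ we have $\xi_j=e(x)\xi'_j$, where $e(x)=B^{2-|u_0|}(x+\langle U\rangle)$. The function $e$ lies between $0$ and $B^{|U|}$ and has slope at most one. Since $|\hat\xi'_j|\le1$,
$$|\xi_j-\hat\xi_j|\le B^{|U|}\theta+|x-\hat x|\le B^{2|U|+2}\theta.$$
Finally, $2|U|+2\le3|U|$. QED.

*Remark.* The bound does not involve $V$. This is why one choice of parameters will serve for every input $N$.

### E. What the Digits Leave Behind

The *skeleton* of a word is obtained by replacing each digit with a blank. Put $\Lambda=\max_{0\le i\le k}|u_i|$ and $\lambda=B^{-3\Lambda}$. These constants do not depend on $N$, $m$, or $\rho$.

**Lemma 6 (Separation Lemma).** Let two different words of length $L$ share a skeleton that has $\omega$ non-digit symbols and no successful trial. Apply them to any two points of $Q$. The resulting points are at distance at least $(Bm)^{-L}\lambda^\omega$.

*Proof.* At the last position where the words differ, they carry different digits. Just after that position both points lie on $\Pi$, and their $\xi$-parts are at least $(3-2)/(Bm)$ apart.

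Divide the common remainder of the words into digits, cycles, trials, and pairs belonging to no trial. We bound the factor by which each piece multiplies the distance between the $\xi$-parts.

1. A digit multiplies it by $1/(Bm)$.
2. A pair $i$ multiplies it by $B^{-|u_i|}\ge\lambda$.
3. A trial of $\ell+1$ symbols has $|U|\le\Lambda(\ell+1)$. By Lemma 5, it multiplies the distance by at least $\lambda^{\ell+1}$.
4. For a cycle, $B(4-\alpha(x))\xi'$ is a permutation of $\xi$. The slope of $\alpha$ is at most $1/B$, and $|\hat\xi'|\le1/B$. Hence $|\xi-\hat\xi|\le4B|\xi'-\hat\xi'|+|\xi-\hat\xi|/B$, and the factor is at least $B^{-2}\ge\lambda$.

Multiplying these bounds proves the claim. QED.

Now let $W=S_{-L}\ldots S_{-1}$, and let $\Sigma$ be its skeleton. With $h_2$ the binary entropy function, put
$$M=n\log m\ge1,\qquad\zeta=h_2(\delta)+\delta\log(k+2).$$

**Lemma 7 (Counting Lemma).** Let $X$ be a function of $Z_0$. Let $\Gamma$ be an event determined by $\Sigma$, on which $X$ and $\Sigma$ together determine $W$. Then
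$$H[X]\ge L\big[(1-\delta-\Pr(\Gamma^c))M-\zeta\big].$$

*Proof.* We may assume $H[X]<\infty$. Given any past, the digits have total probability $1-\delta$, and each has probability at most $m^{-n}$. So $H[W]\ge L(1-\delta)M$.

A skeleton symbol is blank with probability $1-\delta$ and otherwise takes one of $k+2$ values. So $H[\Sigma]\le L\zeta$.

A skeleton has at most $2^{LM}$ completions, so $H[W|X,\Sigma]\le\Pr(\Gamma^c)LM$. Substitute these three bounds into
$$H[W]\le H[X]+H[\Sigma]+H[W|X,\Sigma].$$
QED.

## V. Undecidability

**Theorem 1 (Halting Theorem).** Fix $d\ge3$, a number $D$ with $0<D<d-2$, and a deterministic Turing machine $\mathcal M$. There are a constant $K$ and a computable sequence of positive $d$-state generators $G_N$ with the following properties. They share one alphabet and differ only in one matrix, which has the form of Eq. (4).

1. If $\mathcal M$ halts on $N$, then $2^{\ell_N}\le C_\mu(G_N)\le K^{\ell_N}$.
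2. If $\mathcal M$ does not halt on $N$, then $\underline d_\mu(G_N)\ge D$. In particular, $C_\mu(G_N)=\infty$.

*Proof.* As $m\to\infty$, the ratio $M/\log(Bm)$ tends to $n=d-2$. Fix $m$ so that it exceeds $D$. Put
$$\kappa=\log(Bm)+2\delta\log(1/\lambda),$$
and fix $\rho$ small enough that
$$\delta\le\tfrac1{16},\qquad\zeta\le\tfrac18,\qquad\frac{(1-\delta)M-\zeta}{\kappa}\ge D. \tag{7}$$
These choices do not depend on $N$. By Eq. (2), the events that $S_t$ is not a digit are independent, each with probability $\delta$.

Suppose first that $\mathcal M$ does not halt on $N$, so every trial fails. Given a small $r>0$, take $L=\lfloor\log(1/r)/\kappa\rfloor$. Let $\Gamma$ be the event that $W$ has at most $2\delta L$ non-digits. On $\Gamma$, Lemma 6 shows that different completions of $\Sigma$ lead to values of $Z_0$ at distance at least $2^{-\kappa L}\ge r$. So $[Z_0]_r$ and $\Sigma$ determine $W$.

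As $r\to0$, the law of large numbers gives $\Pr(\Gamma^c)\to0$. By Lemma 7,
$$H\big[[Z_0]_r\big]\ge L\big[(1-\delta)M-\zeta-o(1)\big].$$
Lemma 3 and Eq. (7) now give $\underline d_\mu\ge D$.

Suppose next that $\mathcal M$ halts on $N$, and write $\ell=\ell_N$. The word $w_*$ of Lemma 4 has length $R=n(\ell+2)\le3n\ell$. It sends the belief to the origin, so $Z_0$ is a function of $Y_{w_*}$. Each symbol of $w_*$ has conditional probability at least $\rho/2$ after any past. Cutting the past into blocks of length $R$ therefore gives
$$\mathbb E|Y_{w_*}|\le R(2/\rho)^R.$$
Equation (1) yields $C_\mu\le K^\ell$, with $K$ independent of $N$.

For the lower bound take $L=2^{\ell+1}$. Let $\Gamma$ be the event that $W$ has no run of $\ell+1$ consecutive non-digits. Then
$$\Pr(\Gamma^c)\le L\delta^{\ell+1}\le\tfrac1{64}.$$
On $\Gamma$ no trial in $W$ succeeds, so by Lemma 6 the pair $(Z_0,\Sigma)$ determines $W$. Lemma 7 gives
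$$C_\mu\ge L\left(1-\tfrac1{16}-\tfrac1{64}-\tfrac18\right)\ge2^\ell.$$
QED.

For the corollaries, fix $d\ge3$ and a machine $\mathcal M$ whose halting set is many-one complete among recursively enumerable sets.

**Corollary 1 (Finite Memory Is Undecidable).** No algorithm decides whether a positive $d$-state generator has finite $C_\mu$. For each $0<D<d-2$, this remains true under the promise that either $C_\mu<\infty$ or $\underline d_\mu\ge D$.

*Proof.* Applied to $G_N$, such an algorithm would decide whether $\mathcal M$ halts on $N$. QED.

**Corollary 2 (Finite Memory Has No Computable Bound).** For every computable function $F$, infinitely many $N$ satisfy
$$F(N)<C_\mu(G_N)<\infty.$$
Every $G_N$ has excess entropy $\mathbf E=I[\overleftarrow S;\overrightarrow S]\le\log d$.

*Proof.* Otherwise $2^{\ell_N}\le F(N)$ for all but finitely many halting inputs, and a bounded search for a match would decide halting. The bound on $\mathbf E$ holds because past and future are independent given the hidden state. QED.

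*Remark.* Ref. [1] proves $\mathbf E\le C_\mu$. Corollary 2 shows that the slack in this inequality, even when finite, outgrows every computable function of the description length of a three-state generator.

**Corollary 3 (Dimension Cannot Be Approximated).** Fix $\varepsilon<(d-2)/2$. No algorithm returns, for every positive $d$-state generator, a rational number within $\varepsilon$ of the interval $[\underline d_\mu,\overline d_\mu]$.

*Proof.* Choose $D$ with $2\varepsilon<D<d-2$. The output on $G_N$ would be at most $\varepsilon$ when $\mathcal M$ halts, and at least $D-\varepsilon>\varepsilon$ when it does not. QED.

*Remark.* Both dimensions always lie in $[0,d-1]$. Ignoring the generator and answering $(d-1)/2$ is therefore within half a unit of the best possible worst-case error. Formulas for the dimension, such as that conjectured in Ref. [11], are not excluded. But no such formula can be evaluated on all generators with a guaranteed small error.

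Ref. [1] also asks about the shape of the *prediction frontier*, the trade-off between memory and predictive power. We express it as
$$C(\varepsilon)=\inf\big\{H[\mathcal R]:\ \mathcal R\text{ a function of }\overleftarrow S,\ \ I[\overleftarrow S;\overrightarrow S\mid\mathcal R]\le\varepsilon\big\}.$$

**Corollary 4 (The Frontier's Growth Is Undecidable).** For $0<D<d-2$, no algorithm distinguishes positive $d$-state generators for which $C(\varepsilon)$ is bounded from those for which
$$\liminf_{\varepsilon\to0}\frac{C(\varepsilon)}{\log(1/\varepsilon)}\ge\frac D2.$$

*Proof.* If $\mathcal M$ halts on $N$, then $C(\varepsilon)\le C_\mu(G_N)<\infty$.

Otherwise, take any admissible $\mathcal R$ of finite entropy and put $\bar Z=\mathbb E[Z_0|\mathcal R]$. The conditional mutual information is the mean relative entropy of the morph of $Z_0$ with respect to the morph of $\bar Z$. By Pinsker's inequality and Lemma 3, it is at least $c\,\mathbb E|Z_0-\bar Z|^2$, where $c>0$ depends only on $G_N$.

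At scale $r=\sqrt\varepsilon$, the difference between the integer grid indices of $Z_0$ and $\bar Z$ thus has bounded second moment, and hence bounded entropy. So $H\big[[Z_0]_r\big]\le H[\mathcal R]+O(1)$, uniformly in $\mathcal R$ and $\varepsilon$. Part 2 of Theorem 1 gives the stated growth. QED.

## VI. Bounds on the Difficulty

We now show where these lower bounds stop. The generators in this section need not be positive.

We use the theorem of Blackwell and Dubins [18] on merging of opinions. If $\sigma\ll\tau$ are probability measures on futures, then
$$\big\|\sigma\cdot\overrightarrow S^{\,t}-\tau\cdot\overrightarrow S^{\,t}\big\|\to0\qquad\sigma\text{-almost surely}, \tag{8}$$
where the norm is total variation. An *atom* will mean a morph $\sigma$ with $\Pr(\mathcal S_0=\sigma)>0$.

**Lemma 8 (Merging Lemma).** Suppose an atom exists. Then $\mathcal S_0$ is almost surely an atom, and $\sigma\cdot u$ is an atom whenever $\sigma$ is an atom and $\sigma(u)>0$. If atoms $\sigma$ and $\tau$ are not mutually singular, then $\sigma\cdot u=\tau\cdot u$ for some word $u$ of positive probability under both.

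*Proof.* By stationarity,
$$\Pr(\mathcal S_0=\sigma\cdot u)\ge\Pr(\mathcal S_0=\sigma)\,\sigma(u).$$
So the set of atoms is almost surely never left. By ergodicity it has probability one.

Choose a finite set $F$ of atoms with probability greater than $1/2$. Condition the ergodic theorem on the event $\mathcal S_0=\sigma$. It shows that, $\sigma$-almost surely, $\sigma\cdot\overrightarrow S^{\,t}\in F$ on a set of times of density greater than $1/2$. The same holds for $\tau$.

If $\sigma$ and $\tau$ are not mutually singular, some probability measure $\nu$ is absolutely continuous with respect to both. For $\nu$-almost every future, the two updated morphs lie in $F$ simultaneously infinitely often. By Eq. (8), each approaches $\nu\cdot\overrightarrow S^{\,t}$, so their distance tends to zero. Since $F$ is finite, they coincide at some time. QED.

A reset leads to a single state. Finite memory in general requires a slightly wider notion.

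**Definition 4 (Anchor).** An *anchor* is a word $w$, possibly empty, with $P(w)>0$, together with linearly independent mixtures $\tau_1,\ldots,\tau_g$ of the $P_i$, where $1\le g\le d$. We require that
$$\tau_j\cdot uw\in\{\tau_1,\ldots,\tau_g\}$$
for every $j$ and every word $u$ with $\tau_j(uw)>0$.

**Lemma 9 (Anchor Lemma).** The following are equivalent: (i) $C_\mu<\infty$; (ii) an atom exists; (iii) an anchor exists.

For any anchor, almost surely $\mathcal S_0\in\{\tau_1,\ldots,\tau_g\}$ whenever the past ends in $w$. If $\nu\mapsto\nu_s$ is injective on $\mathcal V$ for every symbol with $P(s)>0$, the word in (iii) may be taken empty.

*Proof.* A variable of finite entropy has an atom, so (i) implies (ii).

Assume (ii), and let $\mathcal W$ be the span of the atoms. Among words with $P(w)>0$, choose $w$ to minimize the dimension of $\mathcal W_w=\{\nu_w:\nu\in\mathcal W\}$. Under the injectivity hypothesis, the empty word is a minimizer. Consider
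$$F=\{\sigma\cdot w:\ \sigma\text{ an atom},\ \sigma(w)>0\}.$$
By Lemma 8, this is a nonempty set of atoms.

Suppose two distinct members of $F$ are not mutually singular. They are linearly independent, and by Lemma 8 they merge under some word $u$. So $\nu\mapsto\nu_u$ is not injective on $\mathcal W_w$. Then $\dim\mathcal W_{wu}<\dim\mathcal W_w$ while $P(wu)>0$, contrary to the choice of $w$.

The members of $F$ are therefore pairwise singular. Hence they are linearly independent and number at most $d$. If $\tau\in F$ and $\tau(uw)>0$, then $\tau\cdot u$ is an atom, so $\tau\cdot uw\in F$. This proves (iii).

Now take any anchor. Every mixture of the $P_i$ is absolutely continuous with respect to $P$. Applying Eq. (8) conditionally on the past gives
$$\big\|\mathcal S_t-P\cdot\overrightarrow S^{\,t}\big\|\to0\qquad\text{almost surely}.$$
Also, on a set of futures of $\tau_1$-measure one, $\tau_1\cdot\overrightarrow S^{\,t}$ is always defined and its distance from $P\cdot\overrightarrow S^{\,t}$ tends to zero. This set has positive $P$-measure.

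Let $X_t$ be the distance from $\mathcal S_t$ to $\{\tau_1,\ldots,\tau_g\}$ if the past at time $t$ ends in $w$, and zero otherwise. By the anchor property, $X_t\to0$ with positive probability. But $X_t$ is bounded, nonnegative, stationary, and ergodic. So $X_0=0$ almost surely.

It follows that
$$\mathcal S_0=\tau_J\cdot Y_w, \tag{9}$$
where $\tau_J$ is the causal state just after the latest occurrence of $w$. By Lemma 1, $C_\mu\le\log d+H[Y_w]<\infty$. QED.

**Theorem 2 (Finite Memory Can Be Calculated).** There is an algorithm that takes a generator and a rational $\varepsilon>0$, and halts exactly when $C_\mu<\infty$. On halting it returns $C_\mu$ to within $\varepsilon$. Consequently, for each $d\ge3$, finiteness of $C_\mu$ for $d$-state generators is many-one equivalent to the halting problem.

*Proof.* We first show how to decide whether a given word $w$ with $P(w)>0$ belongs to an anchor.

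Close the span of the all-ones column vector under the matrices $T^{(s)}$. This produces finitely many words whose probabilities are linear coordinates on $\mathcal V$. In these coordinates the maps $\nu\mapsto\nu_u$ and $\nu\mapsto\nu(u)$ have computable rational coefficients. For candidates $\tau_1,\ldots,\tau_g$, define
$$\Phi(\nu)=\prod_{j=1}^g\|\nu_w-\nu(w)\tau_j\|_2^2,$$
using the Euclidean norm in these coordinates. This is a homogeneous polynomial of degree $2g$. The requirement in Definition 4 says that $\Phi((\tau_j)_u)=0$ for every $j$ and $u$.

Only finitely many $u$ need be checked, by the argument used in equivalence tests for automata [19]. The spans of the polynomials $\nu\mapsto\Phi(\nu_u)$ with $|u|\le L$ increase with $L$. Once they fail to grow, they never grow again. They lie in a space of dimension at most $\binom{2g+d-1}{d-1}$, so words up to that length suffice.

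For each $g\le d$, the existence of suitable $\tau_j$ is thus a finite system of rational polynomial equations and inequalities in their mixture weights. Solvability of such a system over the reals is decidable, and a solvable system has a real algebraic solution, which can be found [20]. Search through all words $w$. By Lemma 9, the search ends exactly when $C_\mu<\infty$.

Given the anchor, let $a_j$ be the probability that the past ends in $w$ and $\mathcal S_0=\tau_j$. Stationarity gives $\sum_ja_j\tau_j=P_w$, which determines the $a_j$ by linear independence. In Eq. (9),
$$\Pr(J=j,\ Y_w=u)=a_j\tau_j(u)$$
if $w$ occurs in $wu$ only at the beginning. Otherwise this probability is zero.

Let $\mathcal S^{(L)}$ equal $\mathcal S_0$ when $|Y_w|\le L$, and a special symbol otherwise. Equality of the morphs $\tau_j\cdot u$ can be tested in exact algebraic arithmetic. So the finite distribution of $\mathcal S^{(L)}$, and its entropy, are computable. Put $p_L=\Pr(|Y_w|>L)$. The coding bound used for Eq. (1) gives
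$$-h_2(p_L)\le C_\mu-H[\mathcal S^{(L)}]\le p_L\log d+\log(|\mathcal A|+1)\;\mathbb E\big[(1+|Y_w|)\mathbf 1_{\{|Y_w|>L\}}\big].$$
By Lemma 1, both error terms tend to zero at a computable rate. This completes the algorithm.

The generators of finite complexity therefore form a recursively enumerable set, and Theorem 1 reduces halting to it. QED.

**Theorem 3 (Threshold Theorem).**

1. For two-state generators, finiteness of $C_\mu$ is decidable.
2. For each $d\ge2$, an algorithm distinguishes $d$-state generators with $C_\mu<\infty$ from those with $\overline d_\mu>d-2$.

*Proof.* Discard symbols whose matrix is zero. Call the generator *degenerate* if the $P_i$ are linearly dependent or some remaining $T^{(s)}$ is singular. Linear algebra decides this.

For a nondegenerate generator, every map $\nu\mapsto\nu_s$ is injective on $\mathcal V$. By Lemma 9, $C_\mu$ is finite exactly when the empty word belongs to an anchor. The proof of Theorem 2 decides whether it does.

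Now take a degenerate generator. If the $P_i$ are dependent, let $w$ be empty. Otherwise let $w$ be a symbol with singular matrix. In both cases, given $Y_w$, the morph $\mathcal S_0$ lies in a subspace of $\mathcal V$ of dimension at most $d-1$. Since it has total mass one, it lies in an affine subspace of dimension at most $d-2$.

The mixtures of the $P_i$ in such a subspace meet $O(r^{-(d-2)})$ grid cells, uniformly over the subspace. Hence
$$H\big[[\mathcal S_0]_r\big]\le H[Y_w]+(d-2)\log(1/r)+O(1),$$
and $\overline d_\mu\le d-2$. For part 2 we may therefore answer "finite" on every degenerate generator.

If $d=2$, the affine subspace is a point, so $C_\mu\le H[Y_w]<\infty$. That answer is then always correct, which proves part 1. QED.

## VII. Concluding Remarks

### A. Discussion

The optimality theorems of Ref. [1] are unaffected by these results. What we have determined is how far they can be made effective for finite generators.

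| Task | Two states | $d\ge3$ states |
|---|---|---|
| Compute $C_\mu$, given that it is finite | possible | possible |
| Decide whether $C_\mu$ is finite | possible | equivalent to halting |
| Bound finite $C_\mu$ by a total computable function of the generator | possible | impossible |
| Distinguish $C_\mu<\infty$ from $\underline d_\mu\ge D>0$ | possible | impossible for $D<d-2$, possible for $D>d-2$ |

The source of the difficulty is that a random process eventually proposes every candidate match, and an ideal observer checks each one merely by updating its beliefs. If some match exists, the observer's memory is cleared from time to time. If none exists, it is never cleared.

### B. Limitations of the Results

1. The results concern exact rational probabilities and the infinite-past causal states of Ref. [1].
2. Symbols are emitted on transitions, as in an $\epsilon$-machine. The count of three states refers to this convention.
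3. The alphabet in Theorem 1 is fixed but may be large. The appendix reduces it to two symbols at the cost of more states.
4. The hard generators are degenerate, as the proof of Theorem 3 shows they must be. We make no hardness claim for typical generators.

### C. Directions for Further Work

The boundary case $D=d-2$ is not settled by Corollary 1 or Theorem 3. Nor do we know the least number of states at which finiteness becomes undecidable for binary processes. It is also natural to ask whether the dimension can be approximated for all nondegenerate generators, where exact erasure cannot occur.

## Appendix: Two Symbols Suffice

**Proposition 2 (Binary Processes).** For some fixed number of hidden states, finiteness of $C_\mu$ is undecidable for generators on $\{0,1\}$.

*Proof.* Take the three-state generators of Corollary 1 and rename their symbols $0,\ldots,A-1$. Put
$$R_{ij}=\sum_{s\ge j}\sum_{i'}T^{(s)}_{ii'}>0\qquad(0\le j<A).$$
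Define a generator with the $3A$ states $(i,j)$. From $(i,j)$ it emits $0$ and moves to $(i',0)$ with probability $T^{(j)}_{ii'}/R_{ij}$. If $j<A-1$, it emits $1$ and moves to $(i,j+1)$ with probability $R_{i,j+1}/R_{ij}$. This generator is irreducible, and it emits the original process with each symbol $s$ replaced by $1^s0$.

Conditional on the last symbol being $0$, the decoded process has the original stationary law. The code is injective on futures, so the conditional law of the new causal state is an injective image of the original law. If the original law has an atom, so does the new one. Conversely, if the new law has an atom, it is purely atomic by Lemma 8, and so is its conditional law. By Lemma 9, the two complexities are finite together. QED.

## Glossary of Notation

| Symbol | Meaning | Introduced |
|---|---|---|
| $P_i$, $\mathcal V$ | Law of the future from hidden state $i$; the span of these laws | Sec. III A |
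| $\nu_w$, $\sigma\cdot w$ | Unnormalized and normalized updates by the word $w$ | Sec. III A |
| $\mathcal S_t$ | Causal state, identified with its morph | Sec. III A |
| $C_\mu$, $\underline d_\mu$, $\overline d_\mu$ | Statistical complexity; lower and upper dimensions | Def. 2 |
| $Y_w$ | Word emitted since the latest $w$ | Sec. III C |
| $\ell_N$ | Length of a shortest match for input $N$ | Sec. IV A |
| $Z_t$ | Belief, as a point of the simplex $\Delta$ | Lemma 2 |
| $\delta$ | Probability of a non-digit symbol | Sec. IV C |
| $C(\varepsilon)$ | Prediction frontier | Sec. V |
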